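# On Deadline-Optimal Batch Size in Coded Computing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a job that is MDS-coded across $n$ workers and executed in batch generations, each of which ends when $k$ workers finish. Earlier work found that, for shifted exponential service and large $n$, the smallest or the largest batch minimizes the expected completion time. We ask instead which batches minimize the probability of missing a deadline, and we allow adaptive schedules. For shifted exponential service, unit batches are optimal for every job size and every deadline if and only if $\sum_{j=n-k+1}^{n}1/j\le 1$. For the remaining codes with $k<n$, we find the best exponent of the miss probability as the job grows, when the time allowed per unit of work exceeds the mean service time. A fixed finite batch size attains this exponent, and a single batch never does. As the slack $\epsilon$ in the deadline vanishes, the best size has order $\epsilon^{-2}$. Every positive integer is the unique exponent-optimal batch size of some system, even when the code rate is optimized as well.

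## I. Introduction

A parallel job is often judged by whether it finishes on time, and a few slow workers can make it late [1]. Erasure coding limits their influence. With an $(n,k)$ MDS code of rate $R=k/n$, the results of any $k$ workers suffice [2]. The best rate depends on the service time distribution and on how it scales with the task size [3].

The granularity of the work is a second design choice. Layered coded computation was proposed in [4], and task granularity in uncoded systems was studied in [5]. Our starting point is the model of Saha, Soljanin, and Whiting [6], where the workers move to a new batch once $k$ of them finish the current one. They proved that, for any service distribution, replication ($k=1$) prefers unit batches and splitting ($k=n$) prefers a single batch. For the rates in between, they considered the expected completion time. With shifted exponential service, $n\to\infty$, and a normal approximation, they found that one of these two extremes is always best. Deadlines in coded computing were studied by Dutta, Cadambe, and Grover [7]. They analyzed the failure exponent of a single round as the deadline grows, and identified the role of the number $n-k+1$ of workers that must straggle.

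Here, we ask whether the two extremes remain the only candidates under a deadline. For shifted exponential service, the answer changes at an exact threshold, which tends to $R=1-1/e$ for large $n$. Up to the threshold, unit batches are stochastically faster than every other schedule. Above it, if $k<n$, there are deadlines at which an intermediate size beats both extremes by a factor exponential in the job size.

The threshold result rests on a likelihood ratio comparison between a gamma order statistic and a weighted sum of gamma variables. Weighted gamma sums have been compared with one another by locating the modes of their densities [8], [9], and we use that idea too. We also use van Zwet's convex transform order [10].

Sec. II describes the model, and Sec. III states the problem and summarizes the results. Sec. IV finds the best exponent for light-tailed service. Sec. V treats shifted exponential service. The Appendix proves one elementary inequality.

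## II. Distributed System Model

*Job and Code:* As in [6], a job of $J$ computing units (CUs) is encoded with an $(n,k)$ MDS code, so each worker has a task of $s=J/k$ CUs. We write
$$r=n-k+1,\qquad h=\sum_{j=r}^{n}\frac1j .$$

*Service Time:* The CU service times are i.i.d. copies of a random variable $X\ge0$. Worker $i$ needs time $Y_i^b$, a sum of $b$ such copies, for a batch of $b$ CUs.

*Batch Generations:* A generation of size $b$ lasts $B_b=Y^b_{k:n}$, the $k$-th smallest of $Y_1^b,\dots,Y_n^b$. Unfinished work is then cancelled, and the next generation starts afresh at no cost.

*Schedules:* A schedule selects positive integer batch sizes with sum $s$. Each choice may be randomized and may depend on everything observed in earlier generations. The *constant schedule* of size $b$ always chooses $b$, except for a shorter last batch if needed. The two extremes are *unit batches* ($b=1$) and the *single batch* ($b=s$).

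## III. Performance Metric and Problem Statement

### A. Performance Metric: Deadline Miss Probability

Let $T_s^\pi$ be the job completion time under schedule $\pi$. For a deadline $t$, the least miss probability is
$$P_s^*(t)=\inf_\pi \Pr(T_s^\pi>t).$$
For large jobs we take $t=sx$ with $x$ fixed. The *exponent* of a sequence of schedules is the limit of $-\frac1s\log\Pr(T^\pi_s>sx)$. Define
$$\Lambda_b(\theta)=\frac1b\log\mathbb E e^{\theta B_b},\qquad E_b(x)=\sup_{\theta\ge0}\{\theta x-\Lambda_b(\theta)\}.$$

We use Cramér's theorem [11, Sec. 2.2] in the following form. If $\xi_1,\xi_2,\dots$ are i.i.d. and $\Pr(\xi_1>a)>0$, then
$$-\frac1L\log\Pr(\xi_1+\dots+\xi_L>La)\to\sup_{\theta\ge0}\{\theta a-\log\mathbb Ee^{\theta\xi_1}\}.$$

### B. Problem Statement and Summary of Results

We have two objectives. The first is to find the codes for which unit batches attain $P_s^*(t)$ for all $s$ and $t$. The second is to find the batch sizes with the best exponent for the other codes. Table I summarizes the answers for shifted exponential service. In the three middle rows, optimality refers only to the exponent. We do not determine the best schedule at finite $s$ there.

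**TABLE I: Optimal batching for $X\sim\text{S-Exp}(\Delta,W)$ and deadline $s(\Delta+Wx)$**

| Code | Deadline | Optimal batch size | Sense |
|---|---|---|---|
| $h\le1$ | any | $1$ | exact, every $s$ |
| $h>1$, $k<n$ | $1<x\le h$ | at least $2$, independent of $s$ | exponent |
| $h>1$, $k<n$ | $x=1+\epsilon$, $\epsilon\downarrow0$ | $\Theta(\epsilon^{-2})$ | exponent |
| $h>1$, $k<n$ | $x$ large | $1$ | exponent |
| $k=n$ | any | $s$ | exact, by the proof of [6, Thm. 2] |

## IV. General Service Time

Let $X$ be non-constant and let $\Lambda(\vartheta)=\log\mathbb Ee^{\vartheta X}$. We call $x$ *regular* if $x=\Lambda'(\vartheta)$ for some $\vartheta>0$ near which $\Lambda$ is finite. We then put $I(x)=\vartheta x-\Lambda(\vartheta)$. For the shifted exponential and bi-modal distributions of [6], every $x$ strictly between $\mathbb EX$ and the supremum of the support is regular.

**Theorem 1.** *Let $k<n$ and let $x$ be regular.*

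*(a) The single batch has exponent $rI(x)$. The constant schedule of size $b$ has exponent $E_b(x)$.*

*(b) $E_b(x)>rI(x)$ for all large $b$, and $E_b(x)\to rI(x)$ as $b\to\infty$. Hence $E^*(x)=\max_bE_b(x)$ is attained and exceeds $rI(x)$.*

*(c) $-\frac1s\log P^*_s(sx)\to E^*(x)$. Thus adaptive schedules cannot improve on the exponent of the best constant schedule.*

*Proof.* (a) A generation is still running exactly when at least $r$ workers are unfinished. Therefore
$$\Pr(Y^b>t)^r\le\Pr(B_b>t)\le\binom nr\Pr(Y^b>t)^r. \tag{1}$$
Regularity implies $\Pr(X>x)>0$, so Cramér's theorem gives the first claim. Chernoff's bound and (1) also give
$$bE_b(x)\le-r\log\Pr(Y^b>bx). \tag{2}$$
The convex function $E_b$ is thus finite near $x$, and so continuous at $x$. The duration of the constant schedule lies stochastically between sums of $\lfloor s/b\rfloor$ and of $\lceil s/b\rceil$ independent copies of $B_b$. Cramér's theorem now gives the second claim.

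(b) By (2), $\limsup_b E_b(x)\le rI(x)$. For the other direction, $B_b$ is the largest of the $\binom nr$ minima over sets of $r$ workers. Since $r\ge2$,
$$r\min_{i\le r}Y_i^b\le\sum_{i\le r}Y_i^b-|Y_1^b-Y_2^b|.$$
Let $\tilde{\mathbb E}$ denote expectation when the law of each CU time is tilted by $e^{\vartheta X-\Lambda(\vartheta)}$. Then
$$\mathbb Ee^{r\vartheta B_b}\le e^{rb\Lambda(\vartheta)}\binom nr\,\tilde{\mathbb E}e^{-\vartheta|Y_1^b-Y_2^b|}. \tag{3}$$
The tilted law has finite positive variance. By the central limit theorem, the last expectation tends to $0$. Hence $\Lambda_b(r\vartheta)<r\Lambda(\vartheta)$ for large $b$, which gives $E_b(x)>rI(x)$.

(c) Achievability follows from (a). For the converse, fix $\eta>E^*(x)$. We first find $x'>x$ and positive integers $L_b$, equal to $1$ for all $b$ above some $b_0$, such that for every $b$
$$p_b:=\Pr(B_{b,1}+\dots+B_{b,L_b}>bL_bx')\ge e^{-bL_b\eta}. \tag{4}$$
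Here the $B_{b,j}$ are independent copies of $B_b$.

Take a regular $x_1>x$ with $rI(x_1)<\eta$. By (a), there is a $b_0$ such that (4) holds with $L_b=1$ for all $b>b_0$ and $x'\le x_1$. For each $b\le b_0$, Cramér's theorem provides an $L_b$ for which (4) is strict at $x'=x$. By right-continuity, these finitely many inequalities persist for some $x'\in(x,x_1]$.

Now sample in advance, for each $b$, an i.i.d. list of generations of size $b$. The schedule takes the next unused entry whenever it chooses that size. Divide list $b$ into blocks of $L_b$ entries, and call a block *slow* if its total duration exceeds $bL_bx'$. In the analysis, we reveal a whole block when the schedule first opens it.

The schedule's own randomness and the blocks already revealed determine which block is opened next. Hence the product of $\mathbf 1\{\text{slow}\}/p_b$ over the opened blocks is a martingale with mean $1$ and at most $s$ steps.

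Put $C=\sum_{b\le b_0}bL_b$. When the job ends, the opened blocks contain at most $s+C$ CUs per worker, and the fully used blocks contain at least $s-C$. The first fact and (4) imply
$$\Pr(\text{all opened blocks are slow})\ge e^{-(s+C)\eta}.$$
On this event, the second fact gives $T^\pi_s\ge(s-C)x'$, which exceeds $sx$ for large $s$. The constants do not depend on $\pi$. Letting $\eta\downarrow E^*(x)$ completes the proof. ∎

Inequality (3) explains the advantage of several generations. The cheapest way to delay a long generation is for $r$ workers to be late by nearly the same amount. With many generations, this coincidence must occur many times.

## V. Shifted Exponential Service Time

Let $X\sim\text{S-Exp}(\Delta,W)$, that is, $\Delta$ plus an exponential variable of mean $W$. The shift adds $s\Delta$ to the duration of every schedule. For a fixed code we may therefore take $\Delta=0$ and $W=1$, so that the deadline $sx$ stands for $s(\Delta+Wx)$. Every $x>1$ is then regular, with $I(x)=x-1-\log x$.

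Now $Y^b$ is gamma distributed, with density $f_b(t)=t^{b-1}e^{-t}/(b-1)!$ and CDF $F_b$. By Rényi's representation [12], $B_1$ is a sum of independent exponentials with rates $r,\dots,n$. In particular, $\mathbb EB_1=h$. The duration of $b$ unit batches is distributed as
$$U_b=\sum_{j=r}^n \Gamma_j/j,$$
where the $\Gamma_j$ are i.i.d. with density $f_b$.

### A. Optimality of Unit Batches for Every Deadline

**Theorem 2.** *For shifted exponential service, unit batches attain $P_s^*(t)$ for all $s$ and $t$ if and only if $h\le1$. In that case, for every $b$, the ratio of the density of $B_b$ to the density of $U_b$ is nondecreasing.*

Since $h\le-\log(1-R)$, the condition holds at every rate $R\le1-1/e$. Since $h\to-\log(1-R)$ as $n\to\infty$, it fails at any fixed larger rate when $n$ is large.

The proof uses three lemmas. Put $p=k-1$ and $q=n-k$. For $y\ge0$, let $a(y)$ be the positive solution of
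$$\sum_{j=0}^p\frac1{a+jy}=1. \tag{5}$$
The left side is jointly convex in $(y,a)$ and nonincreasing in each variable. Therefore $a(y)$ is convex and nonincreasing. Moreover, $h\le1$ is equivalent to $a(1)\le1+q$.

**Lemma 1.** *Let $b\ge2$, let $u_b$ be the density of $U_b$, and let $t=by>0$. Then*
$$\frac{u_b'(t)}{u_b(t)}+\frac1t\le\frac{a(y)}y-r .$$

*Proof.* Call the right side $\sigma$, and put $\lambda_j=j+\sigma>0$ for $r\le j\le n$. The density $u(z)\propto e^{-\sigma z}u_b(z)$ is that of $\sum_j\Gamma_j/\lambda_j$. By (5), its mean is $b\sum_j1/\lambda_j=t$. We must show that $(zu(z))'\le0$ at $z=t$.

Differentiating the Laplace transform of $u$ gives the standard identity
$$zu(z)=b\sum_j\int_0^zu(z-w)e^{-\lambda_jw}\,dw. \tag{6}$$
Since $u(0)=0$, integration by parts gives
$$d(\lambda):=\int_0^tu'(t-w)e^{-\lambda w}dw=u(t)-\lambda\int_0^tu(t-w)e^{-\lambda w}dw.$$
Evaluating (6) and its derivative at $t$, we obtain
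$$\sum_j\frac{d(\lambda_j)}{\lambda_j}=0,\qquad (zu(z))'\big|_{z=t}=b\sum_jd(\lambda_j).$$

The density $u$ is a convolution of log-concave densities, so it is unimodal. Let $z_*$ be its mode. Then
$$e^{\lambda(t-z_*)}d(\lambda)=\int_0^tu'(z)e^{\lambda(z-z_*)}dz$$
is nonincreasing in $\lambda$, because $(z-z_*)u'(z)\le0$. Hence some $\lambda_*$ satisfies $(\lambda_j-\lambda_*)d(\lambda_j)\le0$ for all $j$. It follows that
$$\sum_jd(\lambda_j)=\sum_j(\lambda_j-\lambda_*)\frac{d(\lambda_j)}{\lambda_j}\le0.\qquad∎$$

The next lemma compares different batch sizes at the same quantile. For $0<v<1$ and $t=F_b^{-1}(v)$, put
$$y_b(v)=t/b,\qquad D_b(v)=tf_b(t)/b.$$
Then $D_b$ vanishes at both ends of $(0,1)$, and
$$D_b'(v)=1-y_b(v). \tag{7}$$
The lemma says that log-gamma laws are ordered in the sense of [10]. Its proof is the usual count of sign changes.

**Lemma 2.** *If $m<b$, then $D_b/D_m$ is nonincreasing on $(0,1)$ and is at most $1$.*

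*Proof.* Let $\Psi_b(z)=F_b(e^z)$ and $\chi=\Psi_b^{-1}\circ\Psi_m$. At $v=\Psi_m(z)$ we have $\chi'(z)=mD_m(v)/(bD_b(v))$. By (7), $D_b/D_m\to1$ as $v\to0$. So it suffices to show that $\chi$ is convex.

Suppose not. Raising a suitable chord slightly gives a line $\ell$, of slope $\mu>0$, such that $\chi-\ell$ takes the signs $-,+,-$ in this order. The function $\Psi_m-\Psi_b\circ\ell$ has the same signs and vanishes at $\pm\infty$. Its derivative therefore takes the signs $-,+,-,+$. That derivative has the sign of
$$\Theta(z)=mz-e^z-b\ell(z)+e^{\ell(z)}+\text{const}.$$
Thus $\Theta'$ takes the signs $+,-,+$, and $\Theta''=\mu^2e^{\ell(z)}-e^z$ takes the signs $-,+$. The latter forces $\mu>1$. But then $\Theta'$ first decreases from $\Theta'(-\infty)=m-b\mu<0$ and afterwards increases. It cannot be positive and later negative, a contradiction. ∎

The last lemma handles $b=2$. It is proved in the Appendix.

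**Lemma 3.** *Let $\alpha(y)=2y^2/(e^{2y}-1-2y)$. If $h\le1$, then for all $y>0$*
$$a(y)-1\le p\,\alpha(y)+\frac{qy}{1+2y}.$$

*Proof of Theorem 2.* Suppose $h>1$, and take $1<x<h$. By the law of large numbers, the probability of missing the deadline $sx$ tends to $1$ for unit batches and to $0$ for the single batch. This proves necessity.

Now let $h\le1$ and $b\ge2$. The density $g_b$ of $B_b$ is proportional to $F_b^p(1-F_b)^qf_b$. Fix $v\in(0,1)$, and let $t=F_b^{-1}(v)$, $y=y_b(v)$, and $D=D_b(v)$. Direct differentiation gives
$$y\Big(\frac{g_b'(t)}{g_b(t)}+\frac1t+r\Big)=1+qy+\Big(\frac pv-\frac q{1-v}\Big)D.$$
By Lemma 1, $(g_b/u_b)'(t)\ge0$ will follow from
$$a(y)\le1+qy+\Big(\frac pv-\frac q{1-v}\Big)D. \tag{8}$$

Keep $v$ fixed, and let $\mathcal C$ be the set of all pairs $(y,D)$ with $y>0$ that satisfy (8). This set is convex, and increasing $y$ preserves membership. It contains $(1,0)$ because $h\le1$. It also contains $(y_2(v),D_2(v))$. Indeed, for $b=2$ we have $D=2y^2e^{-2y}$ and $1-v=(1+2y)e^{-2y}$, which turns (8) into Lemma 3.

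Let $\rho=D_b(v)/D_2(v)$. Lemma 2 gives $0<\rho\le1$ and $D_b'/D_b\le D_2'/D_2$. By (7), the last inequality reads
$$y_b(v)\ge(1-\rho)+\rho\,y_2(v).$$
So $(y_b(v),D_b(v))$ is obtained from a convex combination of our two points by increasing $y$. It therefore lies in $\mathcal C$, and $g_b/u_b$ is nondecreasing.

A monotone likelihood ratio implies that $B_b$ is stochastically at least $U_b$. We finish by induction on $s$. Suppose a schedule starts with size $b$. Given the first generation, its remaining duration is stochastically at least $U_{s-b}$, where $U_0=0$. Its total duration is then stochastically at least the independent sum of $B_b$ and $U_{s-b}$, and hence at least $U_s$. ∎

*Numerical Example:* For $n=10$, we have $h\approx0.846$ at $k=6$ and $h\approx1.096$ at $k=7$. Thus, for $k\le6$, unit batches minimize the mean and every percentile of the completion time, for every job size. At $k=7$, the simulations in [6, Fig. 2] show the best size for the mean changing with the job size.

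### B. Optimum Batch Size Above the Threshold

Call $b$ *optimal at $x$* if $E_b(x)=E^*(x)$. Let $Z_{k:n}$ be the $k$-th smallest of $n$ independent standard normal variables $Z_1,\dots,Z_n$, and put
$$K(z)=\sup_{\tau\ge0}\{\tau z-\log\mathbb Ee^{\tau Z_{k:n}}\},\qquad \kappa=\sup_{z>0}\frac{K(z)}{z^2}.$$

**Theorem 3.** *Consider shifted exponential service with $h>1$ and $k<n$.*

*(a) If $1<x\le h$, every optimal size is at least $2$. Its constant schedule has a strictly larger exponent than both unit batches and the single batch.*

*(b) There are constants $0<z_0<z_1$, depending only on $n$ and $k$, such that for all small $\epsilon>0$ every size $b$ optimal at $1+\epsilon$ satisfies*
$$z_0^2\,\epsilon^{-2}\le b\le z_1^2\,\epsilon^{-2}.$$
*Moreover, $E^*(1+\epsilon)\sim\kappa\epsilon^2$ as $\epsilon\downarrow0$, with $r/2<\kappa<\infty$. The exponent of the single batch is asymptotic to $r\epsilon^2/2$.*

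*(c) If $x>\big(er\binom nr\big)^2$, the only optimal size is $1$.*

*Proof.* (a) Since $\mathbb EB_1=h\ge x$, Jensen's inequality gives $E_1(x)=0$. By Theorem 1, $E^*(x)>rI(x)>0$.

(b) The claim about the single batch follows from $I(1+\epsilon)\sim\epsilon^2/2$. Let $V_b=(B_b-b)/\sqrt b$. Define $K_b$ like $K$, with $V_b$ in place of $Z_{k:n}$. Then
$$E_b(1+\epsilon)=\epsilon^2\,\frac{K_b(z)}{z^2},\qquad z=\epsilon\sqrt b. \tag{9}$$
We examine three ranges of $z$.

*Bounded $z$.* By the central limit theorem, $V_b$ converges in law to $Z_{k:n}$. For each real $\tau$,
$$\mathbb Ee^{\tau V_b}\le n\,\mathbb Ee^{\tau(Y^b-b)/\sqrt b}\to ne^{\tau^2/2}.$$
By uniform integrability, the means and the moment generating functions converge. The logarithms of the latter are convex, so they converge uniformly on bounded intervals. The limit grows faster than linearly as $\tau\to\infty$. Hence, for bounded $z$ and large $b$, the suprema defining $K_b$ and $K$ can be restricted to a common bounded interval. Thus $K_b\to K$ uniformly on bounded sets.

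*Small $z$.* From $1<h\le k/r$ we get $k>r\ge2$. By symmetry, $\mathbb EZ_{k:n}=-\mathbb EZ_{r:n}$, so $\mathbb EZ_{k:n}>0$. Let $w$ be the Beta$(k,r)$ density and $v_0$ its mode. Using (7), integration by parts, and Lemma 2,
$$\frac{\mathbb EB_b}b-1=\int_0^1w'D_b\ge\frac{D_b(v_0)}{D_1(v_0)}\int_0^1w'D_1=\frac{D_b(v_0)}{D_1(v_0)}(h-1)>0.$$
The numbers $\mathbb EV_b$ are thus positive and have a positive limit, so $z_0:=\inf_b\mathbb EV_b>0$. By Jensen's inequality, $K_b(z)=K(z)=0$ for $z\le z_0$.

*Large $z$.* A change of scale gives
$$\Pr(Y^b>b(1+\epsilon))=(1+\epsilon)^b\,\mathbb E[e^{-\epsilon Y^b};\,Y^b>b]\ge e^{-z^2/2-z}\Pr(b<Y^b<b+\sqrt b).$$
The last probability is at least $e^{-C}$ for an absolute constant $C$. By (2), for all $b$ and all $z>0$,
$$K_b(z)\le r(z^2/2+z+C). \tag{10}$$
The same bound holds for $K$, so $\kappa<\infty$. The argument for (3), applied to normal variables, gives
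$$\mathbb Ee^{rzZ_{k:n}}\le e^{rz^2/2}\binom nr\mathbb Ee^{-z|Z_1-Z_2|}.$$
This is below $e^{rz^2/2}$ for large $z$. Taking $\tau=rz$ shows that $\kappa>r/2$.

We now combine the three ranges. Fix $\kappa'\in(r/2,\kappa)$. By (10), there is a $z_1>z_0$ such that $K_b(z)/z^2$ and $K(z)/z^2$ are at most $\kappa'$ for all $b$ and all $z>0$ outside $[z_0,z_1]$. As $\epsilon\to0$, the points $\epsilon\sqrt b$ inside that interval become dense in it, and the corresponding $b$ tend to infinity. By (9) and uniform convergence, $E^*(1+\epsilon)/\epsilon^2\to\kappa$. For small $\epsilon$, every maximizer therefore has $z\in[z_0,z_1]$.

(c) We have $\Lambda_1(\theta)=\sum_{j=r}^n\log\frac j{j-\theta}$ for $\theta<r$. Taking $\theta=r-1/x$ gives
$$E_1(x)\ge rx-\log x-\log\Big(er\binom nr\Big).$$
It remains to show that $E_b(x)\le rx-\frac32\log x$ for $b\ge2$.

By (1), $\Pr(B_b>t)\ge\big(e^{-t}t^{b-1}/(b-1)!\big)^r$. In particular, $\Lambda_b(\theta)=\infty$ for $\theta\ge r$. For $\theta=r-\gamma$ with $0<\gamma\le1$, we have $\theta\ge1$ and
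$$\mathbb Ee^{\theta B_b}\ge\int_0^\infty e^{\theta t}\Pr(B_b>t)\,dt\ge\gamma^{-r(b-1)-1}\ge\gamma^{-3b/2}.$$
Since $\frac32\log u\le u$ for all $u>0$, it follows that
$$\theta x-\Lambda_b(\theta)\le rx-\gamma x+\tfrac32\log\gamma\le rx-\tfrac32\log x.$$
For $0\le\theta<r-1$, the left side is at most $rx-x$, which obeys the same bound. ∎

### C. Joint Optimization of Code Rate and Batch Size

We next show that no batch size can be ruled out in advance. This remains so when the code rate, fixed throughout the job, is also chosen optimally. The construction uses very long deadlines and serves as an existence result.

**Theorem 4.** *Consider shifted exponential service. For each integer $m\ge1$ there is a $c>0$ such that the following holds for all large $n$, with $x=cn(n-1)$.*

*(a) For $k=n-1$, the only batch size optimal at $x$ is $m$.*

*(b) Let $W=1$ and $\Delta=(n-3)x/2$, and give a job of $J$ CUs the deadline $Jx/2$. Let $J\to\infty$ through multiples of $n!$. Then the pair $k=n-1$, $b=m$ has an exponentially smaller miss probability than every schedule for every other $k$.*

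*Proof.* (a) Put $N=n(n-1)$ and $C_b=\binom{2b-2}{b-1}$. The density of $B_b$ is $NF_b^{n-2}(1-F_b)f_b$, and
$$(1-F_b(t))f_b(t)=e^{-2t}\sum_{j=0}^{b-1}\frac{t^{j+b-1}}{j!\,(b-1)!}.$$
We claim that, for all $b$ and $0<\gamma<1$,
$$1-n\gamma\le\frac{\mathbb Ee^{(2-\gamma)B_b}}{NC_b\,\gamma^{-(2b-1)}}\le\frac1{1-\gamma}. \tag{11}$$
For the upper bound, drop $F_b^{n-2}$, integrate termwise, and use $\binom{j+b-1}j\le C_b$.

For the lower bound, keep only $j=b-1$ and use $F_b^{n-2}\ge1-n(1-F_b)$. This gives $1-n\Pr(\gamma Y>Y')$, where $Y$ and $Y'$ are independent gamma variables of shapes $b$ and $2b-1$. The probability equals $\gamma/(1+\gamma)$ if $b=1$. If $b\ge2$, Markov's inequality bounds it by $\gamma\,\mathbb E[Y/Y']=\gamma b/(2b-2)\le\gamma$. This proves (11).

Fix $c>0$. Write $\theta=2-u/x$ and $\nu=2-1/b\in[1,2)$. By (11), uniformly in $b$ and in $u\in[\frac12,3]$,
$$\theta x-\Lambda_b(\theta)=2x-u+\nu\log\frac ux-\frac{\log(NC_b)}b+O(1/n).$$
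The function $\nu\log u-u$ is largest at $u=\nu$. There it exceeds both endpoint values by at least an absolute positive constant. The left side is concave in $\theta$, so for large $n$ its global supremum is attained in this range. Hence, uniformly in $b$,
$$E_b(x)=2x-2\log x-2-\frac{\phi(b)-\log(ec)}b+O(1/n), \tag{12}$$
where $\phi(b)=\log C_b-(2b-1)\log(2-1/b)$.

Extend $\phi$ to real $b\ge1$ through the gamma function, and let $\psi_1$ be the trigamma function. The duplication formula gives
$$\phi''(b)=\psi_1(b-\tfrac12)-\psi_1(b)-\frac1{b^2(2b-1)}.$$
Since $\psi_1$ is convex,
$$\psi_1(b-\tfrac12)-\psi_1(b)\ge\frac{\psi_1(b-\frac12)-\psi_1(b+\frac12)}2=\frac2{(2b-1)^2}>\frac1{b^2(2b-1)}.$$
So $\phi$ is strictly convex.

Choose $c$ with $\log(ec)=\phi(m)-m\phi'(m)$. The fraction in (12) becomes $\phi'(m)+\delta(b)/b$, where
$$\delta(b)=\phi(b)-\phi(m)-\phi'(m)(b-m).$$
We have $\delta(m)=0$ and $\delta(b)>0$ otherwise. Convexity also gives $\delta(b)\ge(b-m)\delta(m+1)$ for integers $b>m$. Thus $\delta(b)/b$ is bounded away from $0$ over the integers $b\ne m$, and (a) follows from (12).

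(b) For the code of dimension $k$, we have $s=J/k$, and the normalized deadline per CU is $x_k=(k-n+3)x/2$. If $k\le n-3$, the deadline is missed almost surely.

Otherwise, (1) shows that the first generation alone misses the normalized deadline with probability at least $e^{-rsx_k}$, whatever its size. For $k=n$ and for $k=n-2$, we have $rx_k=3x/2$. Every schedule for these two codes therefore has miss probability at least
$$\exp\Big(-\frac{3x}{2(n-2)}\,J\Big).$$
For $k=n-1$ we have $x_k=x$, and size $m$ has miss probability
$$\exp\Big(-\frac{E_m(x)}{n-1}\,J+o(J)\Big).$$
By (12), $E_m(x)\sim2x$ as $n\to\infty$. This proves the claim. ∎

## Appendix: Proof of Lemma 3

If $p=0$, then $a(y)=1$ and there is nothing to prove. Let $p\ge1$. Then $h\le1$ forces $q\ge1$.

*Admissible Codes:* For $j\ge2$ and $w=j-\frac37$,
$$\log(1+1/w)\le\frac1{\sqrt{w(w+1)}}\le\frac1j.$$
Summing over $r\le j\le n$ gives $\log\big(1+\frac{p+1}{q+4/7}\big)\le h\le1$. Hence
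$$p\le1.72\,q. \tag{13}$$
For $q=1,2,3,4,5$, this means $p\le1,3,5,6,8$, respectively.

*Reduction to Three Points:* Write
$$S(y)=\frac1{\alpha(y)}=2\int_0^1(1-w)e^{2yw}\,dw.$$
A nonnegative variable $\xi$ with a log-concave density has an increasing failure rate, and so $\mathbb E\xi^2\le2(\mathbb E\xi)^2$ [13]. Applied to the normalized integrand, this gives $SS''\le2(S')^2$. Thus $\alpha$ is convex and lies above its tangents.

We have $\alpha(0)=1$, $\alpha'(0)=-\frac23$, and $\alpha'=-2\alpha(\alpha+y-1)/y$ for $y>0$. We use the following three tangents, with $\alpha$ and $\alpha'$ shown to five decimals.

| Interval | Tangent point | $\alpha$ | $\alpha'$ | Lower bounds for the tangent at the endpoints |
|---|---|---|---|---|
| $[0,\frac12]$ | $0$ | $1$ | $-0.66667$ | $1,\ 0.66$ |
| $[\frac12,\frac32]$ | $1$ | $0.45568$ | $-0.41529$ | $0.66,\ 0.248$ |
| $[\frac32,\frac{14}5]$ | $2$ | $0.16130$ | $-0.18731$ | $0.248,\ 0$ |

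When $\alpha$ is replaced by a tangent, the right side of the lemma is concave. The left side is convex, so it suffices to check the endpoints of each interval. At $y=0$, both sides equal $p$. It remains to prove
$$a(\tfrac12)-1\le0.66p+\tfrac14q,\qquad a(\tfrac32)-1\le0.248p+\tfrac38q,\qquad a(\tfrac{14}5)-1\le\tfrac{14}{33}q. \tag{14}$$
The third inequality also covers $y>\frac{14}5$, because $a$ is nonincreasing, $\alpha\ge0$, and $y/(1+2y)$ is increasing.

*Verification:* For $a>y/2$, convexity bounds the sum in (5) by $\int_{-1/2}^{p+1/2}(a+wy)^{-1}dw$. Setting this integral equal to $1$ gives
$$a(y)\le\frac{(p+1)y}{e^y-1}+\frac y2.$$
The three left sides in (14) are therefore at most
$$0.771p+0.021,\qquad0.431p+0.181,\qquad0.182p+0.582.$$

The first inequality in (14) follows from $0.111p+0.021\le0.25q$, which holds by (13).

The second follows from $0.183p+0.181\le0.375q$. This holds by (13) for $q\ge4$. For $(p,q)=(1,1),(3,2),(5,3)$, it reads $0.364\le0.375$, $0.730\le0.750$, and $1.096\le1.125$.

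The third follows from $0.182p+0.582\le\frac{14}{33}q$ when $q\ge4$. This holds by (13) for $q\ge6$, and by substitution for $(p,q)=(6,4),(8,5)$. For $(p,q)=(1,1),(3,2),(5,3)$, we evaluate the sum in (5) directly at $y=\frac{14}5$ and $a=1+\frac{14}{33}q$. The values are below $0.939$, $0.988$, and $0.994$. Each is less than $1$, so $a(\frac{14}5)\le1+\frac{14}{33}q$.

Each of these checks remains valid for smaller $p$ at the same $q$, so all admissible codes are covered. ∎
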